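# Two Logarithms per Asset: The Memory of Universal Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states a time-invariant machine needs in order to grow its wealth, on every market with $m$ assets, at a rate within $\varepsilon$ of the best constant rebalanced portfolio. Earlier work showed that the answer is polynomial in $1/\varepsilon$, but determined the exponent only up to a constant factor. We show that for deterministic machines the exponent is $2m$ up to an additive constant: $O(\varepsilon^{-(2m-2)})$ states suffice and $\Omega(\varepsilon^{-(2m-7/2)})$ are necessary. For two assets we obtain the exact order $\Theta(\varepsilon^{-2})$. We also show that randomised machines facing an adaptive market need $\Theta(\varepsilon^{-(m-1)})$ states, so randomisation roughly halves the number of bits.

## 1 Introduction

Online portfolio selection is a basic model of sequential decision making. An investor repeatedly divides their wealth among several assets, knowing nothing about how prices will move. The same game describes learning the weights of a mixture of experts under the log-loss, with each expert's likelihood playing the role of a return. We are interested in how much the learner has to remember.

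**Setup.** Let $\mathcal W$ be the set of probability vectors over $m\ge2$ assets. In round $t$ the learner chooses $w_t\in\mathcal W$, the market reveals a nonzero return vector $x_t\in[0,\infty)^m$, and the learner's wealth is multiplied by $\langle w_t,x_t\rangle$. The *regret* is

$$\mathcal R_T=\max_{\theta\in\mathcal W}\sum_{t=1}^T\ln\frac{\langle\theta,x_t\rangle}{\langle w_t,x_t\rangle}.$$

A *deterministic machine* consists of a finite set of states, an initial state, a portfolio $w_s$ for each state $s$, and a rule that maps the current state and the return vector to the next state. The rule may be any function, but it cannot depend on $t$. The machine is *$\varepsilon$-universal* if $\limsup_T\mathcal R_T/T\le\varepsilon$ for every sequence of returns. Let $S_m(\varepsilon)$ be the least number of states of such a machine.

Without a memory limit, the universal portfolio has regret $O(m\ln T)$ (Cover, 1991; Cover and Ordentlich, 1996). This rate was recently attained with memory and time per round independent of $T$ (arXiv:2612.38058). Storing a bounded number of reals does not answer our question, however, because the precision of each one contributes to the exponent of $1/\varepsilon$. Second-order methods such as the online Newton step (Hazan et al., 2007) store a matrix, so discretising them directly gives an exponent of order $m^2$. Exponentiated gradient (Helmbold et al., 1998) stores one vector, but its guarantee weakens when the ratios between returns are unbounded.

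Finite-state prediction of individual binary sequences was studied by Meron and Feder (2004). For real sequences under the square loss, Dar and Feder (2011) showed that $\Theta(\varepsilon^{-3/2})$ states are necessary and sufficient. We use two devices from this line of work: the reduction to cycles, and adversaries that push the prediction towards a fixed target.

The portfolio problem was posed by Tavory and Feder (2008), with an emphasis on large $m$. Their machine has $O(\varepsilon^{-4m})$ states, while the exponent in their lower bound is at most $m-1$. (These two bounds are quoted from memory, and no proof below uses them.) We know of no later improvement.

**Contributions.** Our main result is that for all $m\ge2$ and $\varepsilon\in(0,1]$,

$$c_m\,\varepsilon^{-(2m-7/2)}\ \le\ S_m(\varepsilon)\ \le\ e\,(5m/\varepsilon)^{2m-2},$$

where $c_m>0$ depends only on $m$. Thus, letting $\varepsilon\to0$ and then $m\to\infty$, the optimal memory is $(2+o(1))\log_2(1/\varepsilon)$ bits per asset. The upper bound (Section 2) allows arbitrary returns, and the lower bound (Sections 3 and 4) needs only returns in $[1/2,3/2]$.

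For $m=2$ a separate argument shows that the upper bound is tight up to a constant factor (Section 5). For $m\ge3$ we do not determine the exact exponent, and a gap of at most $3/2$ remains. Finally, we find the exact exponent for randomised machines for every $m$ (Section 6).

**Notation.** We write $d=m-1$ and $r=\sqrt\varepsilon$. Superscripts index assets, $|\cdot|$ is the Euclidean norm, and $y_-=\max\{-y,0\}$. The volume of the unit ball in $\mathbb R^d$ is $\omega_d$. Entropy and mutual information are denoted by $H$ and $I$. The letter $C$ stands for positive constants that depend only on $m$ and may change between occurrences.

## 2 The rounded Prod machine

Fix an integer $k\ge m$, and let $\eta=1/k$ and $n=mk^2$. The states are the portfolios whose coordinates are positive multiples of $1/n$, and the initial state is uniform. On seeing $x_t$ the machine computes

$$q_t^i=\frac{x_t^i}{\langle w_t,x_t\rangle},\qquad v_t^i=w_t^i\,(1-\eta+\eta q_t^i).$$

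This is the Soft-Bayes update of Orseau et al. (2017), a form of the Prod algorithm (Cesa-Bianchi et al., 2007). The vector $v_t$ is positive and sums to one.

The machine then gives $\lceil(n-m)v_t^i\rceil$ units of size $1/n$ to asset $i$. This uses at most $n$ units, and any left over go to the first asset. The result $w_{t+1}$ is a state, and

$$w_{t+1}^i\ \ge\ (1-\eta^2)\,w_t^i\,(1-\eta+\eta q_t^i).\tag{1}$$

The direction of rounding matters. No weight loses more than a fraction $\eta^2$ of its value to rounding, however small it is, so the grid need not be refined near the boundary.

**Theorem 1.** *For every sequence of returns, the machine satisfies*

$$\mathcal R_T\le 2k\ln m+\frac{m+2}{k-1}\,T.$$

*Consequently $S_m(\varepsilon)\le e\,(5m/\varepsilon)^{2m-2}$.*

The proof uses the following reverse Jensen inequality. We handle its last term in the same way as Orseau et al. do.

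**Lemma 2** (Orseau et al., 2017, Lemma 4). *For $\eta\in(0,1)$, $\theta\in\mathcal W$ and $q\in[0,\infty)^m$,*

$$\ln\langle\theta,q\rangle\le\frac1\eta\sum_i\theta^i\ln(1-\eta+\eta q^i)+\max_i\ln\Big(1+\frac{\eta}{1-\eta}q^i\Big).$$

*Proof of Theorem 1.* Take logarithms in (1), sum over $t$, and use $-\ln(1-y)\le y/(1-y)$. For every $i$ this gives

$$\sum_{t=1}^T\ln(1-\eta+\eta q_t^i)\le\Gamma:=\ln m+\frac{T}{k^2-1}.$$

The terms inside the maximum in Lemma 2 are nonnegative, so the maximum is at most their sum. The $i$th term equals $\ln(1-\eta+\eta q^i)-\ln(1-\eta)$. Therefore

$$\mathcal R_T\le(k+m)\Gamma+\frac{mT}{k-1}\le2k\ln m+\frac{m+2}{k-1}\,T.$$

Now take $k=\lceil(m+2)/\varepsilon\rceil+1\le3m/\varepsilon$. The number of states is

$$\binom{n-1}{m-1}\le\Big(\frac{emk^2}{m-1}\Big)^{m-1}\le e\,(ek^2)^{m-1}\le e\,(5m/\varepsilon)^{2m-2}.\qquad\blacksquare$$

## 3 Potentials for finite machines

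For the lower bounds we drop the last coordinate and identify $\mathcal W$ with $\{w\in[0,\infty)^d:\sum_iw^i\le1\}$, which has diameter at most $\sqrt2$. We may assume that $\varepsilon$ is smaller than a constant depending on $m$, since otherwise the lower bounds hold trivially.

An *input* is a vector $g\in\mathbb R^d$ with $|g|\le1/4$. Feeding $g$ to state $s$ means revealing the return vector under which each portfolio $\theta$ earns $1+\langle g,\theta-w_s\rangle$. All of these returns lie in $[1/2,3/2]$. The machine earns exactly $1$, so its regret against $\theta$ in that round is $\ln(1+\langle g,\theta-w_s\rangle)$.

The next lemma is the only property of a universal machine that Sections 4 and 5 use. Its proof is in Appendix A.

**Lemma 3.** *Consider an $\varepsilon$-universal deterministic machine, restricted to the states that inputs can reach. There are bounded Borel functions $(\theta,s)\mapsto U_\theta(s)$ and a Borel map $(s,g)\mapsto\sigma(s,g)$ into the states such that, for all $s$, all inputs $g$ and all $\theta\in\mathcal W$,*

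$$\ln(1+\langle g,\theta-w_s\rangle)\ \le\ \varepsilon+U_\theta(s)-U_\theta(\sigma(s,g)).\tag{2}$$

We call $\sigma(s,g)$ the *successor* of $s$ under $g$. We will repeatedly use $\ln(1+y)\ge y-y^2$, which holds for $y\ge-1/2$.

## 4 Lower bound for many assets

**Theorem 4.** *For every $m\ge3$ we have $S_m(\varepsilon)\ge c_m\,\varepsilon^{-(2m-7/2)}$.*

The difficulty is that the curvature of the logarithm helps the machine. If inputs arrive from all directions, then distant competitors perform badly, and it is enough to read each input to precision $\sqrt\varepsilon$.

We therefore keep the inputs close to a random hyperplane. Along its normal there is almost no curvature, so precision $\varepsilon$ is required. The machine can either remember the normal or be precise in every direction that might be the normal. The Blaschke–Santaló inequality shows that these options, and everything between them, cost about the same.

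*Proof.* Let the machine have $K$ states. Fix a ball $\mathcal W_0$ and a number $\kappa\in(0,1]$, both depending only on $m$, such that every point within $\kappa$ of $\mathcal W_0$ lies in $\mathcal W$. Assume that $r\le\kappa$.

**Step 1: the market.** Draw $c$ uniformly from $\mathcal W_0$, and independently draw $\nu$ uniformly from the unit sphere of $\mathbb R^d$. Let

$$A=\mathrm{Id}-(1-r)\nu\nu^\top,\qquad G_s=\{Au:\ |u|\le1/4,\ \langle Au,c-w_s\rangle\ge0\}.$$

Almost surely $G_s$ is half of an ellipsoid, and its volume is $r/2$ times that of the ball of inputs. Every $g\in G_s$ is an input with $|\langle g,\nu\rangle|\le r/4$.

Given $(c,\nu)$, consider the Markov chain that moves from $s$ to $\sigma(s,g)$, where $g$ is uniform on $G_s$. The Cesàro limit of its distributions from a fixed starting state is stationary. Draw $s$ from this limit, draw $g$ uniformly from $G_s$, and set $s'=\sigma(s,g)$. Then $s$ and $s'$ have the same law given $(c,\nu)$.

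For a vector $\lambda$ that depends only on $(c,\nu)$ and has $|\lambda|\le\kappa$, define

$$D_\lambda=\varepsilon+U_{c+\lambda}(s)-U_{c+\lambda}(s').$$

Stationarity gives $\mathbb ED_\lambda=\varepsilon$. Let $\mathcal C=\{h:\sigma(s,h)=s'\}$ be the set of inputs that lead to the same successor as $g$, and let $\phi(y)=y-2y^2$. By (2) and $(y+u)^2\le2y^2+2u^2$,

$$\phi(\langle h,c-w_s\rangle)+\phi(\langle h,\lambda\rangle)\le D_\lambda\qquad\text{for all }h\in\mathcal C.\tag{3}$$

For $|y|\le\sqrt2/4$ we have $\phi(y)\ge-2y_-$, and also $\phi(y)\ge y/4$ when $y\ge0$. Adding (3) for $(h,\lambda)$ and for $(h',-\lambda)$ shows that, for all $h,h'\in\mathcal C$,

$$\begin{aligned}\langle h-h',\lambda\rangle\le{}&D_\lambda+D_{-\lambda}+2\langle h,\lambda\rangle^2+2\langle h',\lambda\rangle^2\\&+2\langle h,c-w_s\rangle_-+2\langle h',c-w_s\rangle_-.\end{aligned}\tag{4}$$

**Step 2: the state locates $c$.** Taking $\lambda=0$ and $h=g$ in (3) gives $\mathbb E\langle g,c-w_s\rangle\le4\varepsilon$. By rotational symmetry, the mean of $\langle g,c-w_s\rangle$ given $(c,\nu,s)$ is a positive constant times $|A(c-w_s)|$. Hence

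$$Q:=|A(c-w_s)|/\varepsilon\quad\text{satisfies}\quad\mathbb EQ\le C.$$

Since $\det A=r$, the integral of $\exp(-|A(c-w_s)|/\varepsilon)$ over $c\in\mathbb R^d$ is a constant times $\varepsilon^d/r$. We apply Lemma 8 of Appendix A conditionally on $\nu$, with $f=re^{-Q}/(C\varepsilon^d)$, and obtain

$$I(s;c\mid\nu)\ge\ln(r/\varepsilon^d)-C.\tag{5}$$

**Step 3: inputs with the same successor are close.** Let $P=\mathcal C\cap G_s$. Apply (4) to $h,h'\in P$, with $\lambda$ equal to $r$ times the $j$th basis vector. The last two terms vanish, and the quadratic terms total at most $\varepsilon/4$. So the width of $P$ in coordinate $j$ has mean at most $3r$. Therefore the integer

$$\rho:=\max\{1,\lceil\operatorname{diam}(P)/r\rceil\}\quad\text{satisfies}\quad\mathbb E\rho\le3d+1.$$

**Step 4: they are much closer along $\nu$.** Let $B$ be the closed convex hull of the centred ball of radius $\varepsilon$ and the set

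$$\{\pm(h-g):\ h\in\mathcal C,\ |h-g|\le\rho r\}.$$

Then $B$ is a symmetric convex body that contains $P-g$. Crucially, $B$ is a function of $(s,g,\rho)$ alone. Let $\beta=\max_{v\in B}\langle v,\nu\rangle$.

Take $h\in\mathcal C$ with $|h-g|\le\rho r$. Then $|\langle h,\nu\rangle|\le2\rho r$, and so

$$|A^{-1}h|\le|h|+|\langle h,\nu\rangle|/r\le3\rho.$$

It follows that $|\langle h,c-w_s\rangle|\le3\rho Q\varepsilon$.

Set $\lambda=\kappa\nu$ and $Y=1+(D_\lambda+D_{-\lambda})/\varepsilon$. Then $\mathbb EY=3$, and (4) with $h=h'=g$ shows that $Y\ge0$. Applying (4) to the pair $h,g$ in both orders gives

$$\kappa\,|\langle h-g,\nu\rangle|\le(Y+8\rho^2+6\rho Q)\,\varepsilon.$$

Since $\rho\ge1$, we get $\beta\le(8/\kappa)(Y+\rho+Q)^2\varepsilon$. By Jensen's inequality,

$$\mathbb E\ln\beta\le\ln\varepsilon+C.\tag{6}$$

**Step 5: a large $B$ reveals $\nu$.** By Lemma 9 of Appendix A, for fixed $(s,g,\rho)$ the function $\nu\mapsto\operatorname{vol}(B)\,\beta^{-d}/\omega_d$ has average at most one over the sphere. Lemma 8 and (6) therefore give

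$$\mathbb E\ln\operatorname{vol}(B)\le I(\nu;s,g,\rho)+d\ln\varepsilon+C.$$

By the chain rule,

$$I(\nu;s,g,\rho)\le I(\nu;s)+I(c,\nu;g\mid s)+H(\rho).$$

Given $(c,\nu,s)$, the density of $g$ relative to the uniform law on all inputs is at most $2/r$. So the middle term is at most $\ln(2/r)$. Also $H(\rho)\le1+\ln\mathbb E\rho\le C$, because the geometric law maximises entropy on the positive integers for a given mean. Thus

$$\mathbb E\ln\operatorname{vol}(B)\le I(\nu;s)+\ln(\varepsilon^d/r)+C.$$

Given $(c,\nu,s)$, the observed successor has probability $\operatorname{vol}(P)/\operatorname{vol}(G_s)\le C\operatorname{vol}(B)/r$. Hence

$$H(s'\mid s,c,\nu)\ge\ln(r^2/\varepsilon^d)-I(\nu;s)-C.\tag{7}$$

**Step 6: counting.** Since $(c,\nu,s')$ and $(c,\nu,s)$ have the same law,

$$\begin{aligned}\ln K\ge H(s')&=I(s;c,\nu)+H(s'\mid c,\nu)\\&\ge I(s;\nu)+I(s;c\mid\nu)+H(s'\mid s,c,\nu).\end{aligned}$$

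When we substitute (5) and (7), the information about $\nu$ cancels. What remains is

$$K\ge\frac{r^3}{C\varepsilon^{2d}}=\frac1C\,\varepsilon^{-(2m-7/2)}.\qquad\blacksquare$$

## 5 Two assets

With two assets there is no hyperplane to hide. We instead use large inputs to find many distinct states, and small inputs to find many more around each of them.

**Theorem 5.** *$S_2(\varepsilon)=\Theta(\varepsilon^{-2})$.*

Equivalently, the best regret per round with $K$ states is $\Theta(K^{-1/2})$. This is strictly worse than the rate $K^{-2/3}$ for the square loss. The theorem also covers the case $m=2$ of the lower bound in the introduction.

Now $\mathcal W=[0,1]$. Fix an interval $[\theta_0,\theta_1]\subset[1/3,2/3]$ of length $r$. For $\alpha\in[1/4,3/4]$ define

$$\theta_\alpha=\theta_0+\alpha r,\qquad Z=U_{\theta_1}-U_{\theta_0},\qquad V_\alpha=U_{\theta_0}+\alpha Z-\min_s\big(U_{\theta_0}(s)+\alpha Z(s)\big).$$

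Choose a state $s_\alpha$ with $V_\alpha(s_\alpha)=0$, and let

$$X_\alpha=\{s:\ \theta_0<w_s<\theta_1,\ \ |Z(s)-Z(s_\alpha)|<r/12\}.$$

Averaging (2) over $\theta_0$ and $\theta_1$, with weights $1-\alpha$ and $\alpha$, gives

$$0\le V_\alpha(\sigma(s,g))\le V_\alpha(s)+2\varepsilon-g(\theta_\alpha-w_s)+g^2(\theta_\alpha-w_s)^2.$$

Choose $g=\pm1/4$ with the sign of $\theta_\alpha-w_s$. Then the last two terms total at most $-\frac3{16}|\theta_\alpha-w_s|$, so every state satisfies

$$|w_s-\theta_\alpha|\le6V_\alpha(s)+12\varepsilon.\tag{8}$$

The following lemma is proved in Appendix B.

**Lemma 6.** *There is an absolute constant $\delta>0$ such that $|X_\alpha|\ge\delta/\varepsilon$ whenever $\varepsilon$ is below an absolute constant.*

*Proof of Theorem 5.* The upper bound is Theorem 1. By (8), the portfolio of $s_\alpha$ is within $12\varepsilon$ of $\theta_\alpha$. Applying (8) again, with a second parameter $\gamma\in[1/4,3/4]$, gives

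$$V_\gamma(s_\alpha)\ge|\alpha-\gamma|\,r/6-4\varepsilon.$$

The same holds with $\alpha$ and $\gamma$ exchanged, so

$$(\gamma-\alpha)\big(Z(s_\alpha)-Z(s_\gamma)\big)=V_\gamma(s_\alpha)+V_\alpha(s_\gamma)\ge|\alpha-\gamma|\,r/3-8\varepsilon.$$

If $|\alpha-\gamma|\ge48r$, then $|Z(s_\alpha)-Z(s_\gamma)|\ge r/6$, and so $X_\alpha$ and $X_\gamma$ are disjoint. Each interval thus supplies $\Omega(1/r)$ disjoint sets.

Sets that come from intervals with disjoint interiors are also disjoint, and there are $\Omega(1/r)$ such intervals. By Lemma 6 the machine has $\Omega(r^{-2}\varepsilon^{-1})=\Omega(\varepsilon^{-2})$ states. $\blacksquare$

## 6 Randomised machines

A *randomised machine* draws its next state from a distribution that depends on the current state and the return vector. Each state still has one fixed portfolio. The market is *adaptive*, meaning that it may choose $x_t$ after seeing $w_1,\dots,w_t$. For deterministic machines this makes no difference. Let $S_m^{\rm rand}(\varepsilon)$ be the least number of states that ensures $\limsup_T\mathcal R_T/T\le\varepsilon$ almost surely against every such market.

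Our machine is an urn with $k$ balls, each labelled by an asset. If $n^i$ balls have label $i$, it plays $w^i=(n^i+1)/(k+m)$. On seeing $x$, it adds a ball whose label is $i$ with probability $w^ix^i/\langle w,x\rangle$. It then removes one of the $k+1$ balls uniformly at random. This is the imaginary sliding window of Ryabko (1996), with labels sampled from the posterior.

**Theorem 7.** *For all $m\ge2$ and $\varepsilon\in(0,1]$,*

$$\frac{1}{d!\,\omega_d\,(8\varepsilon)^{d}}\ \le\ S_m^{\rm rand}(\varepsilon)\ \le\ (2e/\varepsilon)^{d}.$$

*Proof.* Let $\psi(n)=\sum_{j=1}^n1/j$ and $q^i=x^i/\langle w,x\rangle$. Condition on the past and on $x$. Adding a ball raises $\psi(n^i)$ by $w^iq^i/(n^i+1)=q^i/(k+m)$ in expectation. Removing a ball lowers it by at most $1/(k+1)$ in expectation. Hence

$$q_t^i-1\le(k+m)\,\mathbb E\big[\psi(n_{t+1}^i)-\psi(n_t^i)\ \big|\ \text{past},x_t\big]+\frac{d}{k+1}.$$

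The sum of these conditional expectations over $t\le T$ is a bounded quantity plus a martingale with bounded increments. It is therefore $o(T)$ almost surely. Since $\ln y\le y-1$,

$$\mathcal R_T\le\max_i\sum_{t=1}^T(q_t^i-1)\le\frac{dT}{k+1}+o(T).$$

Take $k=\lfloor d/\varepsilon\rfloor$. The number of states is $\binom{k+d}{d}\le(2e/\varepsilon)^d$.

For the lower bound, use the coordinates of Section 3 and fix $c\in\mathcal W$. Let the market always feed an input of length $1/4$ pointing from $w_t$ to $c$. The regret against $c$ in round $t$ is

$$\ln(1+|c-w_t|/4)\ge|c-w_t|/8.$$

So some state has its portfolio within $8\varepsilon$ of $c$. The balls of radius $8\varepsilon$ around the portfolios therefore cover $\mathcal W$, which has volume $1/d!$. $\blacksquare$

## 7 Conclusion

To leading order, a universal portfolio needs $2\log_2(1/\varepsilon)$ bits per asset if it is deterministic, and half as many if it may randomise. The curvature of the logarithm improves the regret of unrestricted learners from $\sqrt T$ to $\ln T$, but a first-order update on a uniform grid is already within $3/2$ of the best memory exponent. We close with three questions.

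**The remaining gap.** We conjecture that the deterministic exponent is $2m-2$ for every $m$. The proof of Theorem 4 loses three factors of $\sqrt\varepsilon$: one in locating $c$ along the normal, one in the volume of $G_s$, and one in the information that $g$ carries about $\nu$. Section 5 suggests that recovering them will require markets that switch between large and small inputs.

**Oblivious markets.** The lower bound in Theorem 7 reacts to the current portfolio. Randomised machines may need fewer states when the returns are fixed in advance.

**Dependence on the number of assets.** We have treated $m$ as fixed. The base of the upper bound grows with $m$ in Theorem 1 but not in Theorem 7, and we do not know whether this difference is necessary.

## A Technical results

*Proof of Lemma 3.* Fix $\theta$, and give the move from $s$ under input $g$ the score $\ln(1+\langle g,\theta-w_s\rangle)-\varepsilon$. Every closed walk of the machine has total score at most zero. Otherwise the market could reach that walk and repeat it forever, contradicting universality.

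Let $U_\theta(s)$ be the supremum of the total score over all finite walks from $s$, including the empty walk. Deleting closed subwalks does not lower the score, so $0\le U_\theta(s)\le K$, where $K$ is the number of states. As a supremum of continuous functions, $U_\theta(s)$ is lower semicontinuous in $\theta$. Prepending one move to a walk proves (2) for the machine's own transition rule.

That rule need not be measurable. However, for each pair $(s,s')$, the set of inputs for which (2) holds for every $\theta$, with $s'$ as the successor, is closed. For fixed $s$ these sets cover all inputs. Order the states, and let $\sigma(s,g)$ be the first $s'$ whose set contains $g$. $\blacksquare$

The suprema in Section 4 are taken over Borel sets of Borel functions. They are therefore universally measurable, and the expectations there are well defined.

The next two lemmas are standard.

**Lemma 8** (Donsker–Varadhan inequality). *Let $X$ and $W$ be random variables, and let $\mu$ be the law of $X$. If $f>0$ satisfies $\int f(x,w)\,\mu(dx)\le1$ for every $w$, and $\ln f(X,W)$ is integrable, then $\mathbb E\ln f(X,W)\le I(X;W)$.*

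**Lemma 9** (Blaschke–Santaló inequality). *Let $B\subset\mathbb R^d$ be an origin-symmetric convex body, and let $\nu$ be uniform on the unit sphere. Then*

$$\operatorname{vol}(B)\ \mathbb E\Big[\big(\max_{v\in B}\langle v,\nu\rangle\big)^{-d}\Big]\le\omega_d.$$

In polar coordinates the expectation equals $\operatorname{vol}(B^\circ)/\omega_d$, where $B^\circ$ is the polar body. So this is the usual statement $\operatorname{vol}(B)\operatorname{vol}(B^\circ)\le\omega_d^2$ (Santaló, 1949).

## B Proof of Lemma 6

Suppose that $|X_\alpha|<\delta/\varepsilon$. We construct a cycle that can be traversed with two sequences of small inputs whose sums are far apart. Constants $C$ in this appendix are absolute and do not depend on $\delta$.

**A sparse window.** There are at least $1/(Cr)$ disjoint intervals $[z-264\varepsilon,z+264\varepsilon]$ with $|z-Z(s_\alpha)|\le r/100$. We can therefore choose such a $z$ for which the *window*

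$$\{s\in X_\alpha:\ |Z(s)-z|\le264\varepsilon\}$$

has $N\le C\delta/r$ elements. Define

$$\Phi(s)=V_\alpha(s)+|Z(s)-z|/8,$$

so that $\Phi(s_\alpha)\le r/800$.

Call $s$ *low* if $\Phi(s)\le r/200$. For small $\varepsilon$, inequality (8) shows that a low state has $|w_s-\theta_\alpha|\le r/16$. It also has $|Z(s)-Z(s_\alpha)|\le r/25+r/100<r/12$. Hence every low state lies in $X_\alpha$.

**Steering.** The *steering inputs* at $s$ are the interval $[48r,96r]$ if $Z(s)\ge z$, and $[-96r,-48r]$ otherwise. Let $s$ be low, let $g$ be a steering input, and let $s'=\sigma(s,g)$. Since $|\theta_i-w_s|\le r$, inequality (2) gives numbers $\xi_0,\xi_1\ge0$ with

$$U_{\theta_i}(s')=U_{\theta_i}(s)-g(\theta_i-w_s)+2\varepsilon-\xi_i\qquad(i=0,1).$$

Write $\xi=\xi_0+\xi_1$. Because $\alpha\in[1/4,3/4]$,

$$\begin{aligned}|Z(s')-z|&\le|Z(s)-z-gr|+\xi,\\ V_\alpha(s')&\le V_\alpha(s)+|g|r/16+2\varepsilon-\xi/4.\end{aligned}\tag{9}$$

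We have $48\varepsilon\le|g|r\le96\varepsilon$, so (9) implies

$$\Phi(s')-\Phi(s)\le3|g|r/16+2\varepsilon-\xi/8\le20\varepsilon-\xi/8.\tag{10}$$

If $|Z(s)-z|\ge96\varepsilon$, then $|Z(s)-z-gr|=|Z(s)-z|-|g|r$. In that case (9) gives

$$\Phi(s')-\Phi(s)\le-|g|r/16+2\varepsilon\le-\varepsilon.\tag{11}$$

Call a low state *stuck* if no steering input lowers $\Phi$ by at least $\varepsilon$. By (11), a stuck state has $|Z(s)-z|<96\varepsilon$, so it lies in the window. By (10), each of its steering inputs has $\xi<168\varepsilon$. Since $g$ has the sign of $Z(s)-z$, we also have $|Z(s)-z-gr|\le96\varepsilon$. Hence (9) shows that every low steering successor of a stuck state lies in the window.

**A walk.** Start at $s_\alpha$. At a state that is not stuck, use a steering input that lowers $\Phi$ by at least $\varepsilon$. At a stuck state, use a steering input to be specified shortly. Stop when a state is repeated.

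However the inputs at stuck states are chosen, every visited state and all of its steering successors are low. To see this by induction, note that the stuck states visited earlier are distinct members of the window, so there are at most $N$ of them. By (10), the current state and its steering successors have

$$\Phi\le r/800+20\varepsilon(N+1)\le r/200,$$

provided that $\delta$ and $\varepsilon$ are small enough.

A stuck state on the walk therefore has at most $N$ steering successors. Among $N+1$ equally spaced steering inputs that include both endpoints, two share a successor and differ by at least $48r/N\ge\varepsilon/(C\delta)$. The walk moves to that successor.

**The contradiction.** The walk ends by closing a cycle, say of length $\ell$. Along it, $\Phi$ rises by at most $20\varepsilon$ at each stuck state and falls by at least $\varepsilon$ at every other state. So at least $\ell/21$ of its states are stuck.

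Let $(g_t)$ traverse the cycle using the larger of the two inputs at each stuck state, and let $(g_t')$ use the smaller. Then

$$\sum_{t=1}^\ell(g_t-g_t')\ge\frac{\varepsilon\ell}{C\delta}.\tag{12}$$

On the other hand, for a steering input $g$ at a low state $s$ and any $\theta\in[0,1]$,

$$\ln(1+g(\theta-w_s))\ge g(\theta-\theta_\alpha)-|g|r-g^2\ge g(\theta-\theta_\alpha)-C\varepsilon.$$

Sum (2) around the cycle twice: once with $\theta=\theta_\alpha+1/4$ and inputs $(g_t)$, and once with $\theta=\theta_\alpha-1/4$ and inputs $(g_t')$. The potentials cancel, and adding the two results gives

$$\sum_{t=1}^\ell(g_t-g_t')\le C\varepsilon\ell.$$

This contradicts (12) when $\delta$ is a small enough absolute constant. $\blacksquare$
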